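# A Short Queue-Based Proof of the EW-Alpha-Fair Guarantee under a Moment Bound on the Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang, Ye, Lin and Lui (MobiHoc 2022) state explicit sub-linear bounds on the regret and constraint violation of their EW-Alpha-Fair allocation algorithm. Their setting has convex losses and i.i.d. convex constraints, all with bounded partial derivatives. The known analysis of such algorithms is a saddle-point argument, which needs a second regret bound for the Lagrange multipliers. We give a proof that avoids this second bound. The multiplier is exactly a queue length divided by time. Reading the queue at a random time makes the step-size-weighted sums telescope, and Cauchy–Schwarz finishes the proof. For the unchanged algorithm, every horizon and every tradeoff parameter in $(0,1)$, we obtain the same regret bound and a violation bound with smaller constants.

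We assume a second-moment bound on the constraint values, weaker than the uniform bound that appears implicit in the original analysis. The printed theorem omits such a hypothesis, and we show that it is false without one. No such hypothesis is needed for deterministic constraints.

## CCS CONCEPTS

• **Theory of computation** → **Online learning theory**.

## KEYWORDS

Alpha-fair allocation, stochastic constraints, virtual queue, random horizon

## 1 INTRODUCTION

### 1.1 Background and Motivation

*1.1.1 Fair Online Allocation.* An operator repeatedly divides a resource among several nodes, and sees the loss and the service requirements only after each decision. The EW-Alpha-Fair algorithm of Wang *et al.* [1] plays a weighted alpha-fair allocation in every slot. It updates the weights exponentially and raises the fairness level at rate $t^\epsilon$. Their main theorem gives explicit bounds of order $T^{\max\{\epsilon,1-\epsilon\}}$ on the regret and $T^{1-\epsilon/2}$ on the violation.

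*1.1.2 The Existing Analysis.* The multiplier update comes from the adaptive primal-dual method of Jenatton *et al.* [2]. The analysis of that method treats the multiplier as a second learner. One bounds its regret against every fixed multiplier, adds the primal regret, checks that three parameter sequences are compatible, and optimizes over the fixed multiplier. The theorem itself mentions no dual comparator, which suggests the first question.

**QUESTION 1.** *Can the guarantee be proved, with its constants, without a regret analysis of the multipliers?*

*1.1.3 The Size of the Constraints.* Jenatton *et al.* assume that the constraint values are bounded. The assumption printed in [1] bounds only their derivatives. A complete proof must therefore settle a second question.

**QUESTION 2.** *Does the guarantee need a hypothesis on the constraint values?*

### 1.2 Main Results and Key Contributions

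We work in the model of [1]. The losses are convex and fixed in advance, the constraints are convex, i.i.d. and feasible in expectation, and all partial derivatives are bounded.

- *A Short Proof:* Apart from the standard exponential-weights estimate, which we also prove, the argument expands one square and applies Cauchy–Schwarz at a random time.
- *Full Quantitative Strength:* Under a second-moment bound on the constraint values (Assumption 2), Theorem 1 gives the regret bound of [1] exactly. In the violation bound, it replaces $24$ by $12$ and $\sqrt{2N}$ by $2$, where $N\ge2$ is the number of nodes.
- *The Missing Hypothesis:* With no condition on the constraint values, both bounds of [1] can fail (Proposition 2). If the benchmark is feasible almost surely, as it is for deterministic constraints, the printed assumption suffices (Proposition 3).

Section 2 discusses earlier proofs, and Section 3 fixes the model. Section 4 contains the proof. Section 5 examines the moment bound, and Section 6 concludes.

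## 2 LITERATURE REVIEW

Two kinds of analysis are relevant. Table 1 compares our proof with the closest one.

**Table 1: Steps needed beyond the primal regret bound**

| Saddle-point proof [2] | This paper |
|---|---|
| Dual regret against every comparator, by projection and strong concavity | Square the queue recursion |
| Lower bound on the Lagrangian gap | Not needed |
| Dual gradient bound and a condition coupling three sequences | $1/6\le1/2$ |
| Reindex the distances to the comparator under a step-size condition | Telescope at a random time |
| Maximize over the comparator | Cauchy–Schwarz |

### 2.1 Saddle-Point Analysis

Mahdavi *et al.* used a regularized Lagrangian for long-term constraints [3], and combined it with exponential weights for stochastic constraints [4]. Jenatton *et al.* [2] made the method independent of the horizon. The form of our inequality (15), and the use of a trivial lower bound on regret to extract the violation, come from this line of work.

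Wang *et al.* [1] display a key inequality of the same form and defer its proof to a technical report, which was not available to us. Our comparison rests on their outline in [1, Section 4.3] and on the complete argument in the arXiv version of [2].

### 2.2 Queue-Based Analysis

Virtual queues and quadratic drift are standard tools [5], which Yu *et al.* [6] applied to stochastic constraints under Slater's condition. Sinha and Vaze [7] obtained short proofs by adding a queue drift to the regret on surrogate losses, and we follow that pattern. Sarkar and Sinha [8] gave an anytime version. Both papers require a benchmark that is feasible in every slot. Yu, Lee and Lee [9] handle feasibility in expectation without Slater's condition. These works achieve better rates with different algorithms, so their theorems do not cover EW-Alpha-Fair.

### 2.3 Proposed Proof in This Paper

Our contribution is to recognize the regularized multiplier update as an exact queue, and to evaluate its potential $\|q_t\|^2/t$ at a random time. We have not seen this argument elsewhere. Auxiliary random times are familiar from Ghadimi and Lan [10] and Luo and Schapire [11]; ours is a probabilistic form of summation by parts. The estimate for the weights in Section 4.2.1 is the argument of Chernov and Zhdanov, as presented in [12], and we claim no novelty for it.

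## 3 SYSTEM MODEL

We write $\|\cdot\|$ for the Euclidean norm. Vector inequalities and $[\cdot]^+=\max(\cdot,0)$ are coordinatewise.

### 3.1 Online Allocation Problem

There are $N\ge2$ nodes, $M\ge1$ constraints and a resource amount $A>0$. Decisions lie in
$$\mathcal X=\Big\{x\in\mathbb R_+^N:\ \sum_{n}x_n=A\Big\}.$$
In slot $t$ the operator chooses $\hat x_t\in\mathcal X$. It then observes a loss $f_t:\mathcal X\to\mathbb R$ and constraints $g_t=\tilde g(\cdot\,;\theta_t):\mathcal X\to\mathbb R^M$. The losses form an arbitrary fixed sequence, and the $\theta_t$ are i.i.d.

The benchmark $x^\star$ minimizes $\sum_{t=1}^T f_t(x)$ over the set of $x\in\mathcal X$ with $\mathbb E\,g_t(x)\le0$, which is taken to be nonempty. Writing $\hat g_t=g_t(\hat x_t)$, the two performance metrics are
$$Reg_T=\sum_{t=1}^T\mathbb E\big[f_t(\hat x_t)-f_t(x^\star)\big],\qquad Vio_T=\sum_{m=1}^M\mathbb E\bigg[\Big[\sum_{t=1}^T\hat g_{t,m}\Big]^+\bigg].\tag{1}$$

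### 3.2 The EW-Alpha-Fair Algorithm

Fix $\epsilon\in(0,1)$ and a derivative bound $G>0$. The parameters are
$$\alpha_t=t^\epsilon G\sqrt{\frac{1+M}{2\ln N}},\qquad \delta_t=\frac{3(1+M)G^2A}{\alpha_t},\qquad \beta_t=\frac1{(t+1)\delta_t}.$$
Starting from $w_1=\mathbf 1_N$ and $\mu_1=\mathbf 0_M$, the algorithm sets
$$\hat x_{t,n}=A\,\frac{w_{t,n}^{1/\alpha_t}}{\sum_i w_{t,i}^{1/\alpha_t}},\tag{2}$$
$$w_{t+1,n}=w_{t,n}\,e^{-\ell_{t,n}},\quad\text{where}\quad \ell_t=\nabla f_t(\hat x_t)+\sum_m\mu_{t,m}\nabla g_{t,m}(\hat x_t),\tag{3}$$
$$\mu_{t+1}=\big[\mu_t+\beta_t(\hat g_t-\delta_t\mu_t)\big]^+.\tag{4}$$
Formula (2) is the $(w_t,\alpha_t)$-fair allocation. With $C=\sqrt{(1+M)\ln(N)/2}$, the parameters satisfy
$$A\alpha_t\ln N=CAG\,t^{\epsilon},\qquad \delta_t=6CAG\,t^{-\epsilon}.\tag{5}$$

### 3.3 Problem Formulation

Define
$$\Omega_T(\epsilon)=\Big(T^\epsilon+\frac{T^{1-\epsilon}}{1-\epsilon}\Big)C+\frac{T^\epsilon}{\epsilon}\cdot\frac{MN}{6C}.$$
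Our target is the conclusion of [1, Theorem 1]:
$$Reg_T\le AG\,\Omega_T(\epsilon),\qquad Vio_T\le AG\sqrt{\frac{24MC\,T^{2-\epsilon}}{1-\epsilon}\Big[\sqrt{2N}+\frac{\Omega_T(\epsilon)}T\Big]}.\tag{6}$$

## 4 QUEUE-BASED PROOF

The first assumption is the one printed in [1]. Subgradients may replace gradients throughout.

**Assumption 1.** *Every $f_t$ and $g_{t,m}$ is convex on $\mathcal X$, with all partial derivatives at most $G$ in absolute value.*

Since $\mathcal X$ has $\ell_1$-diameter $2A$, each of these functions varies by at most $2AG$ on $\mathcal X$.

**Assumption 2.** *For every $x\in\mathcal X$, we have $\mathbb E\|g_t(x)\|^2\le2MNA^2G^2$.*

The key inequality of [1], numbered (17) there, contains the term $MNA^2G^2\sum_t\beta_t$. The matching term in [2] is $D^2\sum_t\beta_t$, where $D$ bounds the constraint values. We therefore read [1] as using $\|g_t(x)\|^2\le MNA^2G^2$, which implies Assumption 2. Section 5 shows that some such hypothesis is unavoidable.

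The pair $(\hat x_t,\mu_t)$ is determined by $\theta_1,\dots,\theta_{t-1}$, so it is independent of $\theta_t$. Hence
$$\mathbb E\|\hat g_t\|^2\le2MNA^2G^2,\qquad \mathbb E\langle\mu_t,g_t(x^\star)\rangle\le0.\tag{7}$$
The first bound and (4) make every $\mu_t$ square-integrable, so all expectations in the proof are finite.

We use two textbook inequalities.

- *Hoeffding's lemma* [13, Lemma A.1]: if $|Z|\le c$, then $\ln\mathbb E e^Z\le\mathbb EZ+c^2/2$.
- *The power mean inequality:* for positive $w_1,\dots,w_N$, the quantity $\big(\frac1N\sum_nw_n^{1/\alpha}\big)^\alpha$ is non-increasing in $\alpha>0$.

### 4.1 Core Idea

The regularization in (4) disappears after a change of variable.

**Proposition 1.** *Let $q_t=(t+1)\mu_{t+1}$ for $t\ge0$. Then $q_0=0$ and*
$$q_t=\big[q_{t-1}+\hat g_t/\delta_t\big]^+.\tag{8}$$

*Proof.* Multiply (4) by $t+1$ and use $(t+1)\beta_t=1/\delta_t$. ∎

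Thus $q_t$ is an ordinary queue, and we use it in two ways.

- **Violation:** By (8), $\hat g_t\le\delta_t(q_t-q_{t-1})$.
- **Regret:** The exponential-weights bound has an error term proportional to $\|\mu_t\|^2$. The potential $\|q_t\|^2/t$ has a negative drift term of that form, because its denominator grows.

Both uses lead to sums of increments weighted by $\delta_t$. Such a sum telescopes if we regard $\delta_t/\delta_1$ as the probability that the process is still running in slot $t$.

### 4.2 Proof Components

*4.2.1 Exponential Weights.* Let $\Phi_t(w)=A\alpha_t\ln\big(\frac1N\sum_nw_n^{1/\alpha_t}\big)$. Assumption 1 gives
$$\|\ell_t\|_\infty^2\le G^2(1+\|\mu_t\|_1)^2\le(1+M)G^2(1+\|\mu_t\|^2).$$
By (2), (3), Hoeffding's lemma and the definition of $\delta_t$,
$$\Phi_t(w_{t+1})-\Phi_t(w_t)=A\alpha_t\ln\sum_n\frac{\hat x_{t,n}}Ae^{-\ell_{t,n}/\alpha_t}\le-\langle\ell_t,\hat x_t\rangle+\frac{\delta_t}6\big(1+\|\mu_t\|^2\big).\tag{9}$$
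We have $\Phi_1(w_1)=0$, and $\Phi_{t+1}\le\Phi_t$ by the power mean inequality. So the left sides of (9), summed over $t\le T$, are at least
$$\Phi_T(w_{T+1})\ge A\max_n\ln w_{T+1,n}-A\alpha_T\ln N\ge-\sum_{t=1}^T\langle\ell_t,x^\star\rangle-A\alpha_T\ln N.$$
Since $f_t+\langle\mu_t,g_t\rangle$ is convex,
$$f_t(\hat x_t)-f_t(x^\star)+\langle\mu_t,\hat g_t-g_t(x^\star)\rangle\le\langle\ell_t,\hat x_t-x^\star\rangle.$$
Combine the last three displays, take expectations, and drop the term in $g_t(x^\star)$ by (7). This gives
$$Reg_T+\sum_{t=1}^T\mathbb E\Big[\langle\mu_t,\hat g_t\rangle-\frac{\delta_t}6\|\mu_t\|^2\Big]\le A\alpha_T\ln N+\sum_{t=1}^T\frac{\delta_t}6.\tag{10}$$

*4.2.2 Queue Drift.* Let $V_t=\|q_t\|^2/t$ for $t\ge1$, and $V_0=0$. Since $q_{t-1}=t\mu_t$, squaring (8) gives
$$V_t\le t\|\mu_t\|^2+\frac{2\langle\mu_t,\hat g_t\rangle}{\delta_t}+\frac{\|\hat g_t\|^2}{t\delta_t^2}.$$
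Also $V_{t-1}\ge(t+1)\|\mu_t\|^2$: for $t\ge2$ this follows from $t^2/(t-1)\ge t+1$, and for $t=1$ both sides vanish. Subtracting,
$$\frac{\delta_t}2(V_t-V_{t-1})\le\langle\mu_t,\hat g_t\rangle-\frac{\delta_t}2\|\mu_t\|^2+\frac{\|\hat g_t\|^2}{2t\delta_t}.\tag{11}$$

*4.2.3 Random Horizon.* Let $\tau\in\{1,\dots,T\}$ be independent of all the $\theta_t$, with
$$\Pr(\tau\ge t)=\delta_t/\delta_1=t^{-\epsilon}\qquad(1\le t\le T).$$
Write $\mathbb E_\tau$ for the average over $\tau$ alone, and from now on let $\mathbb E$ include $\tau$. Every real sequence with $a_0=0$ satisfies
$$\sum_{t=1}^T\delta_t(a_t-a_{t-1})=\delta_1\mathbb E_\tau\sum_{t=1}^\tau(a_t-a_{t-1})=\delta_1\mathbb E_\tau a_\tau.\tag{12}$$
In particular, $a_t=t$ gives $\delta_1\mathbb E\tau=J_T$, where $J_T=\sum_{t=1}^T\delta_t$.

### 4.3 Performance Analysis

First take $a_t=V_t$ in (12). Since $1/6\le1/2$, inequalities (10) and (11) give
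$$Reg_T+\frac{\delta_1}2\mathbb EV_\tau\le B_T,\qquad\text{where}\quad B_T=A\alpha_T\ln N+\frac{J_T}6+\sum_{t=1}^T\frac{\mathbb E\|\hat g_t\|^2}{2t\delta_t}.\tag{13}$$

Next take $a_t=q_{t,m}$. By (8), on every sample path $\sum_t\hat g_{t,m}\le\delta_1\mathbb E_\tau q_{\tau,m}$. The right side is nonnegative, so it also bounds the positive part of the left side. Summing over $m$ and applying Cauchy–Schwarz,
$$Vio_T\le\delta_1\mathbb E\|q_\tau\|_1\le\delta_1\mathbb E\sqrt{M\tau V_\tau}\le\sqrt{MJ_T\,\delta_1\mathbb EV_\tau}.\tag{14}$$
Together, (13) and (14) yield
$$Reg_T+\frac{Vio_T^2}{2MJ_T}\le B_T.\tag{15}$$
It remains to substitute the parameters.

**Theorem 1.** *Under Assumptions 1 and 2, for every $\epsilon\in(0,1)$ and $T\ge1$, the EW-Alpha-Fair algorithm satisfies*
$$Reg_T\le AG\,\Omega_T(\epsilon),\qquad Vio_T\le AG\sqrt{\frac{12MC\,T^{2-\epsilon}}{1-\epsilon}\Big[2+\frac{\Omega_T(\epsilon)}T\Big]}.$$
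*In particular, both bounds in (6) hold.*

*Proof.* For $z\in(0,1)$, comparison with an integral gives $\sum_{t\le T}t^{-z}\le T^{1-z}/(1-z)$. Use this with $z=\epsilon$ and $z=1-\epsilon$. By (5) and (7),
$$J_T\le6CAG\,\frac{T^{1-\epsilon}}{1-\epsilon},$$
$$B_T\le CAG\,T^\epsilon+CAG\,\frac{T^{1-\epsilon}}{1-\epsilon}+\frac{MNA^2G^2}{6CAG}\cdot\frac{T^\epsilon}\epsilon=AG\,\Omega_T(\epsilon).$$
The regret bound now follows from (15). Since $Reg_T\ge-2AGT$, inequality (15) also gives
$$Vio_T^2\le2MJ_T\,AG\big(2T+\Omega_T(\epsilon)\big),$$
and the bound on $J_T$ yields the violation bound. Finally, (6) follows because $2\le\sqrt{2N}$. ∎

**Remark 1.** *The proof also recovers the key inequality (17) of [1] when $\|\hat g_t\|^2\le MNA^2G^2$. Indeed, $1/(2t\delta_t)\le\beta_t$, and the denominator $2MJ_T$ in (15) is smaller than the denominator $2M(\delta_1+J_T)$ used there.*

**Remark 2.** *If there are no constraints ($M=0$), the violation is zero and (10) alone gives the regret bound.*

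## 5 ROLE OF THE MOMENT BOUND

This section answers Question 2. It is not used in the proof of Theorem 1.

### 5.1 Noisy Constraints

Additive noise changes no derivative, so Assumption 1 cannot control it.

**Proposition 2.** *For every $\epsilon\in(0,1)$ and all sufficiently large $T$, there is an instance satisfying Assumption 1 on which both bounds in (6) fail.*

*Proof.* Take $N=2$ and $M=A=G=1$. For $x=(x_1,x_2)$ and $K>1$, let
$$f_t(x)=-x_1,\qquad g_t(x)=x_1-1+K\theta_t,$$
where the $\theta_t$ are independent uniform signs. Assumption 1 holds, $x^\star=(1,0)$, and the right sides of (6) do not depend on $K$. Fix any $T$ with $\Omega_T(\epsilon)<(T-2)/2$, which holds for all large $T$, and let $K\to\infty$.

With probability $2^{-T}$ all signs are positive. Hence $Vio_T\ge2^{-T}T(K-1)\to\infty$.

For the regret, note that $\ell_t=(\mu_t-1,0)$, so $w_{t,2}=1$. On the event $\theta_1=1$ we have $\mu_2=\beta_1(K-\frac12)$. On this event, for $3\le t\le T$,
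$$\hat x_{t,1}\le w_{t,1}^{1/\alpha_t}\le e^{(T-\mu_2)/\alpha_t}\longrightarrow0.$$
The event has probability $1/2$, and the regret $1-\hat x_{t,1}$ of each slot is always nonnegative. Therefore $\liminf_{K\to\infty}Reg_T\ge(T-2)/2>\Omega_T(\epsilon)$. ∎

### 5.2 Deterministic Constraints

The scheduling application of [1] has deterministic constraints. In that case the printed assumption is enough.

**Proposition 3.** *Suppose Assumption 1 holds and $g_t(x^\star)\le0$ almost surely. Then the conclusions of Theorem 1 hold without Assumption 2.*

*Proof.* Let $h_t=\hat g_t-g_t(x^\star)$. Then $h_t\ge\hat g_t$ and $\|h_t\|^2\le4MA^2G^2\le2MNA^2G^2$. By (8),
$$0\le q_t\le[q_{t-1}+h_t/\delta_t]^+.$$
So each $\mu_t$ is bounded, and (11) holds with $h_t$ in place of $\hat g_t$. Inequality (10) also holds with $h_t$: keep the term in $g_t(x^\star)$ instead of dropping it. Hence (13) holds with $h_t$ in the definition of $B_T$. Inequality (14) is unchanged, and the proof of Theorem 1 applies. ∎

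## 6 CONCLUSION AND FUTURE WORK

We proved the EW-Alpha-Fair guarantee from the exponential-weights estimate, one queue drift inequality and a random horizon. The result holds under the original assumption together with either a second-moment bound on the constraints or an almost surely feasible benchmark. It matches the original regret bound and improves the constants in the violation bound. Our bounds are in expectation, and we leave open whether an equally short argument gives high-probability bounds for this algorithm.
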